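\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Path Following for Underactuated Underwater Vehicles with Diagonal Inertia in Ocean Currents:\\ When Rolling Removes the Curvature Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article treats the problem of following a space curve at a prescribed constant surge speed, in a constant unknown current, with a vehicle that has no sway or heave actuation. Existing solutions keep the unactuated velocities bounded by limiting the curvature of the path. We determine when such a limit is needed, for a slender vehicle with diagonal inertia, linear damping, unsaturated thrust and torques, and a current below an explicit bound. If the sway and heave inertias differ, no limit is needed. A switched controller that uses a roll oscillation then follows any smooth path with bounded derivatives from every initial state, with exponentially decaying errors and bounded velocities and inputs. If the two inertias are equal, a bound on the mean curvature suffices. For paths with curvature bounded away from zero and with uniform means, this bound is also necessary, apart from the case of equality, for any controller that keeps the path invariant. For the same paths we find the corresponding sharp condition when the roll rate is regulated to zero: the mean curvature and mean torsion must lie in a half-plane and outside a disc.
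\end{abstract}

\section{Introduction}

A turning marine vehicle slides sideways. If it has no lateral thrusters, a path-following controller has to keep this motion bounded without acting on it directly. Controllers for curved paths were developed in \cite{enc,bor,lap}. For planar motion at a prescribed surge speed, boundedness of the sway velocity was proved in \cite{bel16} under a bound on the curvature. Maghenem, Belleter, Paliotta and Pettersen \cite{mag} included an unknown current and accounted for the dependence of the total speed on the sway velocity. For sway dynamics $\dot v=Xr+Yv$ they obtained the condition $\kappa_{\max}<Y_{\min}/X_{\max}$, and exponential stability in a tube around the path. The result was made global in \cite{bel19}, again under a curvature bound. In three dimensions, a model with five degrees of freedom was treated in \cite{mat}. However, the conditions found there are only sufficient, and they restrict the curvature and slope of the path as well as the look-ahead distance.

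Other works change the objective. In \cite{agh} the surge speed is left free and the vehicle converges to an arbitrarily small neighbourhood of a general curve. In \cite{pal} a point ahead of the vehicle is controlled. These results do not tell whether the curvature limit of \cite{mag} is inherent in exact path following at a given surge speed.

This paper addresses that question for a slender vehicle with six degrees of freedom, diagonal inertia, linear damping, and unsaturated thrust and torques, in a current below an explicit bound. The main result, Theorem~\ref{th1}, shows that the limit disappears as soon as the sway and heave inertias differ. Rolling then swings the nose around the direction of travel without moving the vehicle off the path. At one particular amplitude, this cancels the average energy that turning feeds into the sideways motion. If the inertias are equal, a limit on the mean curvature remains. Theorem~\ref{th2} treats a vehicle that does not roll, for which the mean torsion also matters. Both limits are sharp, up to equality cases, for the Frenet paths of Section~\ref{sec:pd} and for controllers that keep the path invariant.

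The observer is that of \cite{agp}, as used in \cite{mag}. The free path variable follows \cite{lap}, and the inner loop uses nonlinear damping \cite{kkk}. Periodic forcing and averaging are classical tools for underactuated systems \cite{leo,bul}, and cancelling a coupling at a zero of a Bessel function is familiar in physics \cite{dun}. The contribution lies in the roll law and in the analysis of the sway and heave dynamics.

Sections~\ref{sec:mdl} and~\ref{sec:pd} give the model and the problem. Section~\ref{sec:ctrl} contains the design and Section~\ref{sec:cl} its analysis. Examples and conclusions follow in Sections~\ref{sec:case} and~\ref{sec:con}.

\section{Vehicle Model}\label{sec:mdl}

Let $x\in\mathbb R^3$ be the position, $R\in SO(3)$ the attitude, $\vv=(u,v,w)$ the body velocity relative to the water, $\omega=(p,q,r)$ the angular velocity, and $V$ the current. We use the standard diagonal model of a neutrally buoyant vehicle \cite{fos}:
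\begin{subequations}\label{model}
\begin{align}
\dot x&=R\vv+V,\qquad \dot R=R[\omega]_\times,\\
m_1\dot u&=m_2vr-m_3wq-d_1u+F_u,\\
m_2\dot v&=-m_1ur+m_3pw-d_2v,\\
m_3\dot w&=m_1uq-m_2pv-d_3w,\label{heave}\\
\dot\omega&=G(R,\vv,\omega)+F_\omega .
\end{align}
\end{subequations}
The state is measured, $G$ is a known smooth function, and $V$ is unknown. The thrust $F_u$ and the torques $F_\omega$ let us treat $\dot u$ and $\dot\omega$ as inputs. With $\nu=(v,w)$ and $\varpi=(r,-q)$, the unactuated dynamics are
\begin{equation}\label{nu}
\dot\nu=X\varpi+Y\nu-pZ\nu,
\end{equation}
where
\[
X=-m_1u\diag\Big(\frac1{m_2},\frac1{m_3}\Big),\quad
Y=-\diag\Big(\frac{d_2}{m_2},\frac{d_3}{m_3}\Big),\quad
Z=\begin{bmatrix}0&-m_3/m_2\\ m_2/m_3&0\end{bmatrix}.
\]
We also write $A=uI+X$ and $S=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The desired surge speed $u_d>0$ is constant.

\begin{assumption}\label{a1}
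The vehicle is slender and damped: $0<m_1<\min(m_2,m_3)$ and $d_2,d_3>0$.
\end{assumption}

\begin{assumption}\label{a2}
The current is constant, and $|V|\le V_{\max}$ for a known $V_{\max}$ with
\begin{equation}\label{cur}
V_{\max}<u_d\min\{1,\ 2(1-m_1/m_2),\ 2(1-m_1/m_3)\}.
\end{equation}
\end{assumption}

\begin{remark}
If $m_2,m_3\ge2m_1$, then \eqref{cur} only asks that the vehicle be faster than the current.
\end{remark}

The planar curvature limits of \cite{mag} for sway and for heave are
\[
\kappa_v=\frac{d_2}{m_1u_d},\qquad \kappa_w=\frac{d_3}{m_1u_d}.
\]

\section{Problem definition}\label{sec:pd}

\begin{assumption}\label{a3}
The path $P:\mathbb R\to\mathbb R^3$ is smooth and parametrised by arc length $\theta$. The first three derivatives of its tangent $T=P_\theta$ are bounded.
\end{assumption}

The path may intersect itself and may contain straight or vertical pieces. Its curvature is $\kappa=|T_\theta|$, and its \emph{mean curvature} is
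\[
\bar\kappa=\lim_{\ell\to\infty}\ \sup_\theta\frac1\ell\int_\theta^{\theta+\ell}\kappa .
\]
The limit exists by subadditivity. We call $P$ a \emph{Frenet path} if $\inf\kappa>0$ and the averages of $\kappa$ and of the torsion $\tau$ over $[\theta,\theta+\ell]$ converge to constants $\bar\kappa$ and $\bar\tau$, uniformly in $\theta$. Helices and closed curves with nonvanishing curvature are Frenet paths.

A state is \emph{on-path} if $x=P(\theta)$, $u=u_d$, $\dot x$ points along $T(\theta)$, and the curvature vector of the track, computed with $\dot u=0$, equals $T_\theta(\theta)$. An \emph{on-path motion} is a solution on $[0,\infty)$ with $x(t)=P(\theta(t))$, $\dot\theta>0$ and $u\equiv u_d$. For every admissible current we ask for the following.
\begin{itemize}
\item[(O1)] From every initial state the solution exists for all time, and $x-P(\theta)$, $\dot x/|\dot x|-T(\theta)$ and $u-u_d$ tend to zero exponentially.
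\item[(O2)] From an on-path state, with the controller initialised at the correct $\theta$ and $V$, the motion is on-path.
\item[(O3)] In both cases $\vv$, $\omega$, $F_u$ and $F_\omega$ are bounded.
\end{itemize}
Bounds may depend on the initial state. Objective (O2) says that zero errors remain zero, as they must whenever the errors are Lyapunov stable.

\section{Controller, Observer, and Guidance}\label{sec:ctrl}

To shorten the formulas, gains that play no role in the analysis are set to one.

\subsection{Surge velocity control}

We choose $\dot u=-(u-u_d)$. Fix a compact interval $\mathcal U$, with $u_d$ in its interior, on which \eqref{cur} holds with $u$ in place of $u_d$. The surge speed enters $\mathcal U$ at a finite time $t_0\ge0$ and stays there. Until $t_0$ we apply $\dot\omega=-\omega$. Since \eqref{nu} is linear in $\nu$, no solution escapes in this phase. The guidance and roll laws are used from $t_0$ on.

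\subsection{Ocean current estimator}

We use the observer of \cite{agp} with critical damping:
\[
\dot{\hat x}=R\vv+\hat V+2(x-\hat x),\qquad \dot{\hat V}=x-\hat x,\qquad \hat x(0)=x(0),\quad |\hat V(0)|\le V_{\max}.
\]
The error $\tilde V=V-\hat V$ equals $(1+t)\exp(-t)\tilde V(0)$. Hence $\hat V(t)$ is a convex combination of $\hat V(0)$ and $V$, and $|\hat V(t)|\le V_{\max}$.

\subsection{Guidance}

Define the estimated ground speed $\sigma$ and the unit course vector $\chi$ by
\[
R\vv+\hat V=\sigma\chi .
\]
Then $\sigma\ge\min\mathcal U-V_{\max}>0$. A prime denotes differentiation with respect to the distance $s=\int_{t_0}^t\sigma\,dt$. Let $e=R(1,0,0)$ be the direction of the nose, let $\Pi=I-\chi\chi^T$, and put
\begin{equation}\label{kdef}
\mathcal A=R\big(-\nu\cdot\varpi,\ \ A\varpi+Y\nu+p(S-Z)\nu\big),\qquad k=\sigma^{-2}\Pi\mathcal A .
\end{equation}
By \eqref{model} we have $\frac{d}{dt}(R\vv)=\mathcal A+\dot ue$. Consequently
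\begin{equation}\label{kin}
x'=\chi+\tilde V/\sigma,\qquad \chi'=k+\sigma^{-2}\Pi(\dot ue+\dot{\hat V}).
\end{equation}
Thus $k$ is the curvature vector of the track once $u$ and $\hat V$ have converged.

\begin{lemma}\label{l1}
For fixed $R,\vv,p,\hat V$ with $u\in\mathcal U$, the map $\varpi\mapsto k$ is an affine bijection onto $\chi^\perp$.
\end{lemma}
\begin{proof}
The map $\varpi\mapsto(-\nu\cdot\varpi,A\varpi)$ is injective, and its range has the normal $(1,y)$ with $y=A^{-1}\nu$. It suffices to show that $R^T\chi$ is not in this range. By \eqref{cur},
\[
\sigma R^T\chi\cdot(1,y)\ \ge\ u+y^TAy-V_{\max}\big(1+\tfrac12|y|^2\big)>0.\qedhere
\]
\end{proof}

The vector $k$ is a function of $(R,\vv,\omega,\hat V)$, whose derivatives are known. By Lemma~\ref{l1}, the pitch and yaw torques can therefore assign $\Pi k'$, whatever $\dot p$ is.

Let $\xi=x-P(\theta)$, and take any $\Delta>0$ and any initial $\theta$. The guidance law is
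\begin{equation}\label{los}
h=T(\theta)-\frac{\xi}{2\sqrt{\Delta^2+|\xi|^2}}+h_0,\qquad \chi_d=\frac h{|h|},\qquad \theta'=\frac1{|h|},\qquad h_0'=-h_0 .
\end{equation}
We start with $h_0=0$, unless this gives $\chi=-\chi_d$. In that case we start with $h_0\perp\chi$ and $|h_0|=1/4$. Thus $\chi\ne-\chi_d$ initially, and $1/4\le|h|\le7/4$ always.

Let $\Xi=(\theta,\xi,\chi,h_0)$. Let $\mathcal D$ denote differentiation along \eqref{kin}--\eqref{los} with the terms in $\tilde V$, $\dot u$ and $\dot{\hat V}$ omitted. The desired curvature vector is
\[
k_d(\Xi)=(\chi_d\times\mathcal D\chi_d)\times\chi+\frac{\Pi\chi_d}{1+\chi\cdot\chi_d}.
\]
With $\tilde k=k-k_d$, the pitch and yaw torques are chosen so that
\begin{equation}\label{law}
\Pi k'=\Pi\,\mathcal Dk_d-\big(1+\|\partial_\Xi k_d\|^2\big)\tilde k ,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

\subsection{Roll control}\label{sec:roll}

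We study two roll laws. The first is $\dot p=-p$. For the second, label the transverse axes so that $d_2\ge d_3$, and write
\[
\nu=Un,\qquad U=|\nu|,\qquad n=(\cos\vartheta,\sin\vartheta).
\]
Let $J_0,J_1$ be the Bessel functions and let $\eta_0\approx3.57$ solve
\begin{equation}\label{bessel}
J_0(\eta_0)+\eta_0J_1(\eta_0)=0 .
\end{equation}
A solution exists, because the left side is $1$ at the origin and negative at the first positive zero of $J_1$. Fix a smooth function $\eta:[0,\infty)\to[-\eta_0,\eta_0]$ that vanishes near $0$ and satisfies $\eta(\Omega)=\eta_0\sin\Omega$ for $\Omega\ge1$. Put
\[
\gamma(u)=\frac{m_2-m_3}{(m_2-m_1)u}.
\]
The \emph{switched roll law} has parameters $\Lambda\ge1$ and $U_0>0$, and starts in mode~1.
\begin{enumerate}
\item Apply $\dot p=-p$. Go to mode 2 when $U\ge2U_0$ and $|p|\le1$.
\item During one unit of $s$, make $\vartheta$ follow the cubic that joins its present value in $[-\pi,\pi]$ and its present derivative to $\vartheta=\vartheta'=0$. Then go to mode 3.
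\item If $m_2\ne m_3$, impose $w=\eta(\Omega)/\gamma(u)$, where $\Omega$ starts at $0$ and $\Omega'=\Lambda\sigma$. If $m_2=m_3$, impose $w=0$.
\end{enumerate}
From modes 2 and 3 the law returns to mode 1 as soon as $U=U_0$.

In mode 3 we have $|w|\le w_0$, where $w_0$ depends only on the vehicle and on $\mathcal U$. Lemma~\ref{l3} shows that for large $U_0$ the three torques can assign $\vartheta''$ in mode 2, and $w''$ in mode 3, together with \eqref{law}. Each reference starts with the correct value and derivative. It is therefore followed exactly, and $\omega$ is continuous.

\section{Closed-Loop Analysis}\label{sec:cl}

The analysis has three steps.
\begin{enumerate}
\item We show that the path-following errors converge under any roll law for which the solution exists.
\item We express the angular velocity in terms of $k$ when $U$ is large.
\item We determine how a large $U$ evolves, with and without the roll oscillation.
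\end{enumerate}
The lemmas are stated here with the idea of each proof, and are proved in the Appendix. Constants $C$, $c>0$ and those in $O(\cdot)$ depend only on the vehicle, the path, $u_d$, $\mathcal U$, $V_{\max}$, $\Delta$ and the function $\eta$. Constants $C'$ may also depend on $\Lambda$, $U_0$ and the initial state. Define
\[
\mathcal E=|u-u_d|+|\theta'-1|+|\chi-T|+|\chi'-T_\theta|+|k-T_\theta|+|k'-T_{\theta\theta}| .
\]

\begin{lemma}[Path-following errors]\label{l2}
Under any roll law, the following hold as long as the solution exists.
\begin{itemize}
\item[(a)] $\chi\cdot\chi_d$ is bounded away from $-1$, and $k$ and $k'$ are bounded. There is a finite $s_1$, depending on the initial state, such that $|k|+|k'|\le C$ for $s\ge s_1$.
\item[(b)] If the solution exists for all time, then $\xi$ and $\mathcal E$ tend to zero exponentially.
\item[(c)] Under the initial conditions of (O2), $\xi\equiv0$ and $\mathcal E\equiv0$.
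\end{itemize}
\end{lemma}

The proof is a cascade argument from $\tilde k$ to the course error and then to $\xi$.

For the second step, complete $e$ to an orthonormal frame by $f=R(0,n)$ and $b=R(0,Sn)=e\times f$. Write
\[
\varpi=\sigma(\alpha n+\mu Sn),\qquad p=\sigma\rho,\qquad \Gamma=1+|k|+|\alpha|+|\mu|/U+|\rho| ,
\]
and let $a=Sn\cdot ASn\ge c$ and $z=1-Sn\cdot Zn$. Then
\begin{equation}\label{nus}
e'=\alpha f+\mu b,\qquad \nu'=X(\alpha n+\mu Sn)+\frac U\sigma Yn-\rho UZn .
\end{equation}

\begin{lemma}[Large sideslip]\label{l3}
There is a constant $U_*$ such that the following hold for $U\ge U_*$.
\begin{itemize}
\item[(a)] $|\nu'|\le CU\Gamma$, and
\begin{equation}\label{am}
\alpha=-k\cdot e+O(\Gamma/U),\qquad a\mu+zU\rho=U\,k\cdot b+O(\Gamma).
\end{equation}
\item[(b)] $\Gamma\le C(1+|k|+|\rho|)$ and $\Gamma\le C(1+|k|+|\vartheta'|)$, and $\omega\mapsto(k,\vartheta')$ is an affine bijection onto $\chi^\perp\times\mathbb R$. If $|w|\le w_0$, the same holds with $w'/U$ in place of $\vartheta'$.
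\item[(c)] If $m_2=m_3$, then $z=0$ and \eqref{am} holds with $1+|k|$ in place of $\Gamma$, for every $\rho$.
\end{itemize}
\end{lemma}

This follows by resolving \eqref{kdef} in the frame $(e,f,b)$. From now on $U_0\ge\max(U_*,2w_0)$.

The energy $E=\frac12(m_2v^2+m_3w^2)$ satisfies
\begin{equation}\label{energy}
\dot E=-m_1u\,\nu\cdot\varpi+(m_3-m_2)pvw-d_2v^2-d_3w^2,\qquad \nu\cdot\varpi=\sigma U\alpha .
\end{equation}
Since $\sigma=U+O(1)$, Lemma~\ref{l3}(b) gives
\begin{equation}\label{egrow}
\dot E\le C(1+|k|+|p|)E\qquad\text{for }U\ge U_* .
\end{equation}
Moreover, if $\nu$ and $p$ are bounded, then $\omega$ and all inputs are bounded, by Lemmas~\ref{l1}--\ref{l3} and compactness. The solution can then be continued.

\begin{lemma}[Effect of the roll oscillation]\label{l4}
Let $m_2\ne m_3$. There are $\Lambda$ and $U_0$, independent of the initial state, such that in mode 3 and for $s\ge s_1$ a function $W=E+O(1)$ satisfies $W'\le-\frac12d_2\sigma$.
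\end{lemma}

The first two terms of \eqref{energy} reduce to a derivative plus a slowly varying multiple of $(1-i\eta)\exp(i\eta)$. By \eqref{bessel}, this factor has mean zero.

\begin{lemma}[Alignment with the principal normal]\label{l5}
Let $P$ be a Frenet path and let $\epsilon>0$ be small enough. Consider an $s$-interval on which $\mathcal E\le\epsilon$ and $U\ge1/\epsilon$. Assume that $|p|\le\epsilon$ on it, or that $m_2=m_3$. Then it splits into consecutive, possibly empty, intervals $\mathcal I_-,\mathcal I_0,\mathcal I_+$. On $\mathcal I_0$ the variation of $U$ is at most $C$. On $\mathcal I_\pm$,
\begin{equation}\label{align}
\mu=O(1),\qquad \alpha=\mp\kappa+O(\epsilon),\qquad \int_{s}^{s+\ell}(\mu+\tau)\,ds=O\big(\epsilon(1+\ell)\big).
\end{equation}
For every admissible current and every sufficiently large $\nu$ there is an on-path state, with this $\nu$ and with $p=0$, such that any interval as above starting from it consists of $\mathcal I_+$ alone.
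\end{lemma}

At large sideslip the nose is almost normal to the path. It turns quickly towards the centre of curvature, and the opposite direction is unstable. These two directions correspond to $\mathcal I_+$ and $\mathcal I_-$.

Lemmas~\ref{l3} and~\ref{l5} do not use the control law. Taking $\hat V=V$ in the definitions, they apply to every on-path motion, with $\mathcal E=0$.

\begin{theorem}[Rolling vehicle]\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\kappa_*=\max(\kappa_v,\kappa_w)$.
\begin{itemize}
\item[(a)] If $m_2\ne m_3$, then for suitable $\Lambda$ and $U_0$ the controller of Section~\ref{sec:ctrl} with the switched roll law achieves (O1)--(O3), however large the curvature of $P$ is.
\item[(b)] If $m_2=m_3$ and $\bar\kappa<\kappa_*$, the same holds for suitable $U_0$.
\item[(c)] Let $m_2=m_3$, and let $P$ be a Frenet path with $\bar\kappa>\kappa_*$. Then for every admissible current there is an on-path state from which $|\nu|$ grows exponentially along every on-path motion. Hence no controller achieves both (O2) and (O3).
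\end{itemize}
\end{theorem}

\begin{proof}
We begin with the part common to (a) and (b). By Lemma~\ref{l2}, $|k|\le C'$. Mode 2 starts with $|p|\le1$, and hence with $|\vartheta'|\le C'$ by Lemma~\ref{l3}. The cubic then has a bounded derivative, so $\Gamma\le C'$ in mode 2. In mode 3 we have $|w'|/U\le C\Lambda$, so again $\Gamma\le C'$. Every return to mode 1 occurs at $U=U_0$, and therefore with $|p|\le C'$. Thus $|p|\le C'$ throughout mode 1. We conclude that in all modes
\begin{equation}\label{ugrow}
\Gamma\le C'\quad\text{and}\quad |U'|\le C'U\qquad\text{whenever }U\ge U_* .
\end{equation}
So $\nu$ and $p$ are bounded on bounded $s$-intervals. Switching instants do not accumulate, since $U$ has to pass from $U_0$ to $2U_0$ in each cycle. The solution therefore exists for all $s\ge0$.

Each stay in mode 1 begins with $U\le C'$. Within a bounded time it has either ended or reached $|p|\le1$, and after that it lasts only while $U<2U_0$. By \eqref{egrow}, $U\le C'$ in mode 1. By \eqref{ugrow}, the same holds in mode 2, and thus on entry to mode 3. It remains to bound $U$ in mode 3, and we may ignore a bounded range of $s$.

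In case (a) the bound follows from Lemma~\ref{l4}.

In case (b) the term $pvw$ is absent from \eqref{energy}, so \eqref{ugrow} gives $\dot E\le C'E$ for $U\ge U_*$. Hence the solution exists for all time, and $\mathcal E\to0$. In mode 3 we have $n=(1,0)$ and $d_2=m_1u_d\kappa_*$. For $s\ge s_1$, \eqref{nus} and Lemma~\ref{l3}(c) give
\[
m_2U'\le m_1u|k|-d_2+C/U_0\le m_1u_d\big(\kappa(\theta)-\kappa_*\big)+C\mathcal E+C/U_0 .
\]
Choose $U_0$ with $C/U_0<\frac12m_1u_d(\kappa_*-\bar\kappa)$. Since $\mathcal E\to0$ and $\theta'\to1$, the definition of $\bar\kappa$ shows that the integrals of the right side over all sufficiently late intervals have a common upper bound. So $U$ is bounded.

In both cases $\sigma$ is bounded, so $s\to\infty$ implies $t\to\infty$. This proves (O3). Lemma~\ref{l2} and $\dot x=\sigma\chi+\tilde V$ give (O1) and (O2).

For (c), start from the on-path state of Lemma~\ref{l5}. Since $Z=S$, we have $n\cdot Zn=0$. While $U\ge1/\epsilon$, equations \eqref{nus} and \eqref{align} give, for any roll rate,
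\[
m_2U'\ge m_1u_d\big(\kappa(\theta)-\kappa_*\big)-C\epsilon .
\]
For small $\epsilon$, integration yields $U(s)\ge U(0)+cs-C$. If $U(0)$ is large, $U$ never returns to $1/\epsilon$, and the estimate holds for all $s$. Since $\dot s\ge U-V_{\max}$, the growth is exponential in time.
\end{proof}

\begin{theorem}[Vehicle without roll]\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold. For a Frenet path consider the inequalities
\begin{equation}\label{crit}
\bar\kappa<\frac{m_3\kappa_v+m_2\kappa_w}{m_2+m_3},\qquad (\bar\kappa-\kappa_v)(\bar\kappa-\kappa_w)+\bar\tau^2>0 .
\end{equation}
\begin{itemize}
\item[(a)] If $P$ is a Frenet path satisfying \eqref{crit}, the controller of Section~\ref{sec:ctrl} with $\dot p=-p$ achieves (O1)--(O3). It also does so on any path with $\sup\kappa<\min(\kappa_v,\kappa_w)$.
\item[(b)] Let $P$ be a Frenet path for which one of the inequalities \eqref{crit} is strictly reversed. Then for every admissible current there is an on-path state with $p=0$ from which $|\nu|$ grows exponentially along every on-path motion with $p\equiv0$.
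\end{itemize}
\end{theorem}

\begin{proof}
With $X$ evaluated at $u_d$, define
\[
H_\pm=Y-X(\pm\bar\kappa I+\bar\tau S)=-X\begin{bmatrix}\pm\bar\kappa-\kappa_v&-\bar\tau\\ \bar\tau&\pm\bar\kappa-\kappa_w\end{bmatrix}.
\]
The matrix $H_-$ has negative trace and positive determinant, so it is Hurwitz. The inequalities \eqref{crit} state that $\operatorname{tr}H_+<0$ and $\det H_+>0$.

Suppose that $|p|\le\epsilon$, $\ell\ge1$ and $[s,s+\ell]\subset\mathcal I_\pm$. By \eqref{nus} and \eqref{align}, $\nu'=O(1)$ and $n'=O(\epsilon)$ on this interval. Integrating \eqref{nus} gives
\begin{equation}\label{avg}
\nu(s+\ell)-\nu(s)=\ell\big[H_\pm n(s)+O(\varrho(\ell)+\epsilon\ell)\big].
\end{equation}
Here $\varrho(\ell)\to0$ bounds the deviation of the averages of $\kappa$ and $\tau$ from $\bar\kappa$ and $\bar\tau$. For a fixed quadratic form $Q$, choose first $\ell$ large and then $\epsilon$ small. Since $\ell^2\le\epsilon\ell^2U$, it follows from \eqref{avg} that
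\begin{equation}\label{dq}
\Big|Q(\nu(s+\ell))-Q(\nu(s))-\ell\,\nabla Q(\nu(s))\cdot H_\pm n(s)\Big|\le\tfrac12\ell U(s).
\end{equation}

(a) By \eqref{egrow} the solution exists for all time, so $\mathcal E\to0$ and $p\to0$. It suffices to bound $U$. Under \eqref{crit} there are positive definite forms $Q_\pm$ with $\nabla Q_\pm(\nu)\cdot H_\pm\nu=-|\nu|^2$. By \eqref{dq}, $Q_\pm$ decreases over each step of length $\ell$ in $\mathcal I_\pm$.

Once $\mathcal E\le\epsilon$ and $|p|\le\epsilon$ hold permanently, consider a maximal interval on which $U\ge1/\epsilon$, with left endpoint $s_a$. Treating $\mathcal I_-$, $\mathcal I_0$ and $\mathcal I_+$ in turn, we obtain $U\le C(U(s_a)+\ell)$ on it. For every such interval but possibly the first, $U(s_a)=1/\epsilon$. Hence $U$ is bounded.

If instead $\sup\kappa<\min(\kappa_v,\kappa_w)$, then \eqref{energy} and \eqref{am} give
\[
\dot E\le U^2\big(m_1u|k|-\min(d_2,d_3)+C'/U\big),
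\]
which is negative for large $t$ and $U$.

(b) Now $H_+$ has an eigenvalue with positive real part. Choose $c_1>0$ so that $H_+-c_1I$ still has one, and so that no sum of two of its eigenvalues is zero. The Lyapunov equation then gives a quadratic form with
\[
\nabla Q(\nu)\cdot H_+\nu=2c_1Q(\nu)+|\nu|^2 .
\]
This form takes positive values, since it increases strictly along a nonzero solution of $\dot\nu=(H_+-c_1I)\nu$ that tends to zero as $t\to-\infty$.

Start from the on-path state of Lemma~\ref{l5} with $Q(\nu)$ large, and put $Q_j=Q(\nu(j\ell))$. If $Q_j\ge Q_0$, then $U(j\ell)\ge c\sqrt{Q_j}$ is large. Since $\nu'=O(1)$ on $\mathcal I_+$, we have $U>1/\epsilon$ during the next step. So \eqref{dq} gives $Q_{j+1}\ge Q_j+c\sqrt{Q_j}$. By induction $U$ grows at least linearly in $s$, and therefore exponentially in time.
\end{proof}

\begin{remark}
The initial states in Theorems~\ref{th1}(c) and~\ref{th2}(b) have large sideslip. These statements do not exclude bounded motions from other initial states, or controllers that give up (O2) by leaving the path. The boundaries of the two admissible regions are not decided here.
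\end{remark}

\section{Case Study}\label{sec:case}

In normalised units take $(m_1,m_2,m_3)=(1,3,2)$, $d_2=3$, $d_3=1$ and $u_d=1$. Any $V_{\max}<1$ is admissible, and $\kappa_v=3$, $\kappa_w=1$. Without roll, \eqref{crit} becomes
\[
\bar\kappa<9/5,\qquad (\bar\kappa-2)^2+\bar\tau^2>1 .
\]
The objectives therefore cannot be met on a circle of curvature $3/2$. They can be met on a helix with the same curvature and torsion $1$. They fail on every Frenet path with $\bar\kappa>9/5$. With the switched roll law they can be met on all these paths. They can also be met on circles of curvature above $3$, which exceed the planar limit in both body planes.

Next let $m_2=m_3$, and let $P$ be closed with length $L$, so that $\bar\kappa=L^{-1}\oint\kappa\,d\theta$. The objectives can be met if the total curvature is less than $\kappa_*L$, however sharp the individual turns are. The total curvature is at least $2\pi$ by Fenchel's theorem, and exceeds $4\pi$ for a knot by the F\'ary--Milnor theorem \cite{mil}. Hence they cannot be met on a closed Frenet path with $L<2\pi/\kappa_*$, or on a knotted one with $L\le4\pi/\kappa_*$.

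\section{Conclusion}\label{sec:con}

We studied exact path following at constant surge speed for a slender underwater vehicle with diagonal inertia and linear damping. If the sway and heave inertias differ, a roll oscillation removes the curvature limit. If they are equal, or if the vehicle does not roll, a limit remains. For Frenet paths it is determined, up to equality cases, by the mean curvature and the mean torsion.

The results concern boundedness in the model \eqref{model}, and the bounds can be large. In particular, the roll oscillation is fast and swings the nose widely around the direction of travel. Actuator saturation, nonlinear damping, and the non-diagonal matrices allowed in \cite{mag} have not been treated.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{l2}}

By \eqref{kin}, $\Xi'=\mathcal D\Xi+\delta$ with $|\delta|\le C\exp(-(t-t_0)/2)$. Since $\tilde k\perp\chi$, equation \eqref{law} and Young's inequality give
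\begin{equation}\label{c1}
(|\tilde k|^2)'\le-2|\tilde k|^2+\tfrac12|\delta|^2 .
\end{equation}
Let $\beta\in[0,\pi)$ be the angle between $\chi$ and $\chi_d$. We have $\mathcal D\chi_d=(\chi_d\times\mathcal D\chi_d)\times\chi_d$, so the first term of $k_d$ cancels $\chi\cdot\mathcal D\chi_d$ in $(\chi\cdot\chi_d)'$. Moreover $\chi'-k_d\perp\chi$ and $\chi_d'-\mathcal D\chi_d\perp\chi_d$. Therefore
\[
(\cos\beta)'\ge\frac{\sin^2\beta}{1+\cos\beta}-(|\tilde k|+C|\delta|)\sin\beta ,
\]
and, where $\beta>0$,
\begin{equation}\label{c2}
\beta'\le-\tan(\beta/2)+|\tilde k|+C|\delta| .
\end{equation}
Finally $\xi'=\chi-\chi_d+(h-T)/|h|+\tilde V/\sigma$. Where $\xi\ne0$, this gives
\begin{equation}\label{c3}
|\xi|'\le-\frac{2|\xi|}{7\sqrt{\Delta^2+|\xi|^2}}+\beta+4|h_0|+|\delta| .
\end{equation}

By \eqref{c1} and \eqref{c2}, $|\tilde k|$ and $\tan(\beta/2)$ are bounded, and they are at most $C$ after a finite distance $s_1$. By Assumption~\ref{a3}, $k_d$ and its first two derivatives are bounded, uniformly in $\theta$ and $\xi$, wherever $\beta$ is bounded away from $\pi$. Part (a) follows from \eqref{law} and $k'=\Pi k'-(k\cdot\chi')\chi$.

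On the set where $\xi=h_0=0$, $\chi=T$ and $k=T_\theta$, we have $\theta'=1$, $k_d=T_\theta$ and $\mathcal Dk_d=T_{\theta\theta}$. For $\delta=0$ this set is invariant, which proves (c).

For (b), recall that $\dot s=\sigma\ge c$. Comparison in \eqref{c1}, \eqref{c2} and \eqref{c3}, in this order, shows that $\tilde k$, $\beta$ and $\xi$ decay exponentially in time. The equations for $(\Xi,k)$ are uniformly Lipschitz near the invariant set, so $\mathcal E$ decays exponentially too. \qed

\subsection*{Proof of Lemma \ref{l3}}

From $\sigma\chi=ue+Uf+\hat V$ we get $\sigma=U+O(1)$ and $\chi=f+O(1/U)$. Since $k\perp\chi$, also $k\cdot f=O(|k|/U)$. By \eqref{kdef} there is a scalar $\lambda$ with
\begin{equation}\label{split}
\mathcal A/\sigma=\lambda\chi+\sigma k .
\end{equation}
The components of the left side along $e$, $f$ and $b$ are
\[
-U\alpha,\qquad -\rho U\,n\cdot Zn+O(1+|\alpha|+|\mu|),\qquad a\mu+zU\rho+O(1+|\alpha|).
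\]
The $f$ component gives $\lambda=O(U\Gamma)$. The other two then give \eqref{am}. The bound on $\nu'$ follows from \eqref{nus}, and (a) is proved.

For large $U$ the terms $O(\Gamma/U)$ can be absorbed, so \eqref{am} yields $\Gamma\le C(1+|k|+|\rho|)$. If $m_2=m_3$, then $Z=S$ and $\rho$ does not occur in \eqref{split}. The same argument with $|\rho|$ omitted from $\Gamma$ proves (c).

Next, $U\vartheta'=Sn\cdot\nu'$. Hence \eqref{nus} and \eqref{am} give
\[
\begin{bmatrix}a&z\\ a-u&z-1\end{bmatrix}\begin{bmatrix}\mu/U\\ \rho\end{bmatrix}=\begin{bmatrix}k\cdot b\\ \vartheta'\end{bmatrix}+O(\Gamma/U).
\]
The determinant is
\[
uz-a=-u\Big(\frac{m_2-m_1}{m_3}\cos^2\vartheta+\frac{m_3-m_1}{m_2}\sin^2\vartheta\Big)\le-c .
\]
Therefore $\Gamma\le C(1+|k|+|\vartheta'|)$ for large $U$. If $|w|\le w_0$, then $w'=U\vartheta'\cos\vartheta+U'w/U$ gives $|\vartheta'|\le2|w'|/U+C\Gamma/U$, and so $\Gamma\le C(1+|k|+|w'|/U)$.

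These estimates hold for every $\omega$. The affine maps in (b) are therefore proper, hence injective, and hence bijective by dimension. \qed

\subsection*{Proof of Lemma \ref{l4}}

In mode 3 we have $w=O(1)$ and $v=\sigma+O(1)$. For $s\ge s_1$ we also have $k,k'=O(1)$, and $\Gamma=O(\Lambda)$ by Lemma~\ref{l3}(b). Write $R^Tk=(k_1,k_2,k_3)$ and $\omega/\sigma=(\rho,\hat q,\hat r)$.

The first and third components of $R^T\chi$ are $O(1/U)$, and hence so is $k_2$. Since $\lambda=O(U\Lambda)$, the first and third body components of \eqref{split} are
\begin{equation}\label{o1}
-\nu\cdot\varpi/\sigma=\sigma k_1+O(\Lambda),\qquad w'+\rho v-u\hat q=\sigma k_3+O(\Lambda).
\end{equation}
The heave equation \eqref{heave} reads $m_3w'=m_1u\hat q-m_2\rho v+O(1)$. We solve it together with the second equation of \eqref{o1} for $\hat q$ and $\rho v$:
\begin{equation}\label{o2}
\hat q=\gamma w'-\frac{m_2\sigma k_3}{(m_2-m_1)u}+O(\Lambda),\qquad
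\rho v=-\frac{(m_3-m_1)w'+m_1\sigma k_3}{m_2-m_1}+O(\Lambda).
\end{equation}
Substitute \eqref{o1} and \eqref{o2} in \eqref{energy}, and use $\gamma w=\eta$. With $c_0=(m_2-m_3)(m_3-m_1)/(m_2-m_1)$ we obtain
\begin{equation}\label{o3}
\big(E-\tfrac12c_0w^2\big)'=m_1u\sigma\,(k_1+\eta k_3)-d_2\sigma+O(\Lambda).
\end{equation}

We now remove the first term on the right. We have $(R^Tk)'=R^Tk'-(\omega/\sigma)\times R^Tk$, and the products $\rho k_2$ and $\hat rk_2$ are $O(\Lambda)$. Hence
\[
(k_1+ik_3)'=i\hat q\,(k_1+ik_3)+O(\Lambda).
\]
By \eqref{o2} and $\eta'=\gamma w'+O(1)$, we have $\hat q-\eta'=O(\sigma+\Lambda)$. The bounded quantity $K=(k_1+ik_3)\exp(-i\eta)$ therefore satisfies
\[
K'=O(\sigma+\Lambda),\qquad k_1+\eta k_3=\re\big[K(1-i\eta)\exp(i\eta)\big].
\]
The mean of $\exp(i\eta_0\sin\Omega)$ over a period is $J_0(\eta_0)$. Differentiation of this identity in the amplitude shows that the mean of $(1-i\eta)\exp(i\eta)$, for $\eta=\eta_0\sin\Omega$, is $J_0(\eta_0)+\eta_0J_1(\eta_0)=0$. Consequently
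\[
\Phi(\Omega)=\int_0^\Omega(1-i\eta)\exp(i\eta)\,d\Omega
\]
is bounded on $[0,\infty)$. Define
\[
W=E-\tfrac12c_0w^2-\frac{m_1u}{\Lambda}\re\big[K\Phi(\Omega)\big].
\]
Then $W=E+O(1)$. Since $\Omega'=\Lambda\sigma$, the derivative of $\Phi$ cancels the first term on the right of \eqref{o3}, and
\[
W'\le-d_2\sigma+C\sigma/\Lambda+C\Lambda .
\]
Choose $\Lambda\ge4C/d_2$, and then $U_0$ so large that $C\Lambda\le d_2\sigma/4$ for $U\ge U_0$. \qed

\subsection*{Proof of Lemma \ref{l5}}

Under either hypothesis, Lemma~\ref{l3} and \eqref{nus} give
\begin{equation}\label{p1}
\alpha=-k\cdot e+O(1/U),\qquad a\mu=U\,k\cdot b+O(1),\qquad |U'|\le C(1+|\mu|).
\end{equation}
For small $\epsilon$ we have $|k|\ge c$. Put $N=k/|k|$ and $B=\chi\times N$. Then $N'\cdot B=\tau+O(\epsilon)$, while $N'\cdot\chi$ and $B'\cdot\chi$ are bounded. Let $\zeta=e\cdot N+i\,e\cdot B$ and $\phi=\arg\zeta$. Since $e\cdot\chi=O(1/U)$, we have $|\zeta|=1+O(U^{-2})$. From $f=\chi+O(1/U)$ and $b=e\times\chi+O(1/U)$ we get
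\[
f\cdot(N+iB)=O(1/U),\qquad b\cdot(N+iB)=-i\zeta+O(1/U).
\]
Differentiating $\zeta$, with $e'=\alpha f+\mu b$, gives
\begin{equation}\label{p2}
\phi'=-\mu-\tau+O(\epsilon+|\mu|/U).
\end{equation}
Moreover $k\cdot b=|k|\sin\phi+O(1/U)$. With $y=U\sin\phi$, equations \eqref{p1} and \eqref{p2} yield
\[
\mu=\frac{|k|}a\,y+O(1),\qquad \phi'=-\frac{|k|}a\,y+O(1).
\]
Hence there is a constant $C_0$, independent of $\epsilon$, such that
\begin{equation}\label{p3}
y\phi'<0\quad\text{and}\quad|\phi'|\ge\max(1,|\mu|/2)\qquad\text{whenever }|y|\ge C_0 .
\end{equation}

Let $\mathcal I_\pm$ be the sets on which $|y|\le C_0$ and $\pm\cos\phi>0$, and let $\mathcal I_0$ be the rest. At $|y|=C_0$ we have
\[
y'=U\phi'\cos\phi+U'y/U=U\phi'\cos\phi+O(1/U).
\]
For small $\epsilon$, it follows that $|y|$ strictly decreases there if $\cos\phi>0$, and strictly increases if $\cos\phi<0$. So $\mathcal I_+$ cannot be left and $\mathcal I_-$ cannot be entered. The three sets are therefore intervals in the stated order.

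On $\mathcal I_0$ the sign of $\sin\phi$ is constant and $\phi$ is monotone, so $\int|\phi'|\,ds\le\pi$. By \eqref{p1} and \eqref{p3}, $\int|U'|\,ds\le C$ there. On $\mathcal I_\pm$ we have $\mu=O(1)$, and $\phi$ stays within $O(\epsilon)$ of $0$ or $\pi$, respectively. Thus $k\cdot e=\pm\kappa+O(\epsilon)$, and \eqref{align} follows from \eqref{p1} and integration of \eqref{p2}.

For the last statement, fix $\theta$ and $\vv=(u_d,\nu)$. Since $|V|<|\vv|$, there is $\sigma>0$ with $|\sigma T-V|=|\vv|$. The attitudes with $R\vv=\sigma T-V$ form a circle. Along it, $e$ goes once around a circle that lies within $O(1/U)$ of the great circle normal to $T$. So some such attitude has $\phi=0$ relative to the principal normal of $P$. Set $x=P(\theta)$ and $p=0$, and use Lemma~\ref{l1} to choose $\varpi$ with $k=T_\theta$. This state is on-path and belongs to $\mathcal I_+$. \qed

\end{document}
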